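# Where Does Iterated Learning Converge in a Structured Population?

Claude

*Autonomous unpublished manuscript*

## Abstract

In iterated learning, each generation of Bayesian agents is trained on data produced by the previous one. Griffiths and Kalish showed that a chain of identical posterior samplers converges to its prior. This conclusion is known to fail when learners have several teachers, hold different priors, or maximize the posterior. Outside special models, it has been an open problem to say what replaces it.

We solve this problem in the large-sample limit for smooth models with a compact parameter set, using the directed-graph analysis of model collapse of Wu, Zhou and Su (2026). For exponential families, the stationary law of every closed community converges to a weighted product $\prod_i\pi_i^{w_i}$ of its members' priors. The exponents are explicit functions of the network. For general regular models, the long-run law of a community started near agreement solves an explicit elliptic equation. A prior shared by posterior samplers is preserved if and only if the community is a directed cycle or the prior is one exceptional distribution determined by the model.

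## 1 Introduction

Much of what is learned is learned from other learners. Iterated learning is the standard model of this process: an agent infers a hypothesis from data, then uses it to produce data for the next generation. Its long-run distribution matters in several fields.

**Language evolution.** The long-run distribution predicts how common each type of language should be. Its relation to the prior determines what linguistic universals reveal about individual biases (Kirby et al., 2007).

**Measuring inductive biases.** Transmission-chain experiments use the output of late generations as an estimate of the participants' prior (Kalish et al., 2007).

**Training on synthetic data.** Generative models trained on each other's outputs form such a population, and repeated training can amplify their biases (Ren et al., 2024).

### 1.1 Learning from a single teacher

Griffiths and Kalish (2007) observed that a chain of posterior samplers with a common prior is a Gibbs sampler, so its stationary law is that prior. They related maximum a posteriori (MAP) learners to stochastic EM, without obtaining a general formula. Kirby et al. (2007) showed in a finite model that sharpening the posterior amplifies the prior. Reali and Griffiths (2010) identified learning with Dirichlet priors with the Wright–Fisher model.

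### 1.2 Learning in a structured population

Smith (2009) showed that convergence to the prior fails once learners have several teachers. Dediu (2009) and Navarro et al. (2018) studied learners with different priors, and the latter found that strongly biased learners dominate. Convergence to the prior is restored if learners explicitly model a mixture of teachers (Burkett and Griffiths, 2010), or if each learner listens to one randomly chosen neighbor (Whalen and Griffiths, 2017). Chazelle and Wang (2019) ask a different question, namely how to keep the initial hypothesis from being forgotten.

Two special cases are tractable. Gaussian learners obey a linear recursion. Learners of categorical frequencies can be analyzed by population-genetic methods, such as the strong-migration limit of Nagylaki (1980); see Tanaka (2026) for a recent mean-field treatment. We know of no answer to the general question:

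> *Given the network, the priors and the learning rules, which distribution does iterated learning converge to?*

### 1.3 Main contributions

Our starting point is the idea of Wu, Zhou and Su (2026). They show that, to first order, refitting a regular model on its neighbors' outputs averages the neighbors' parameters through a stochastic matrix. Errors therefore accumulate exactly in, and downstream of, the parts of the graph that are cut off from stable data sources.

Their expansion holds for a fixed number of rounds as the sample size $n$ grows, and priors are invisible at that order. We use the same matrix to construct a quantity that averaging conserves to *second* order. Its drift is of order $1/n$ per round and determines the long-run law.

**A product formula.** For exponential families we find the limiting stationary law of every closed community, allowing unequal priors, sample sizes and learning rules (Theorem 1). Under a convexity condition we find the joint law on an arbitrary graph (Theorem 2).

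**General models.** For other regular models one additional term appears. It is the vector field that defines the maximum likelihood prior of Hartigan (1998) (Theorem 3).

**An exact criterion for convergence to the prior.** We determine all pairs of a community and a shared prior for which the Griffiths–Kalish conclusion survives (Theorem 4).

Wei et al. (2026) study deterministic fixed points of networks in which every model has real data, which is a different regime. Products of beliefs also occur when agents exchange whole posteriors (Rahimian and Jadbabaie, 2016). Our agents exchange only samples.

All our results are asymptotic in $n$, and finite hypothesis sets are not covered. Outside exponential families, we control the exact stationary law only in the cases listed in Theorem 3(b). Otherwise we control time averages over polynomially many rounds.

### 1.4 Organization

Section 2 defines the process and gives examples. Section 3 treats exponential families, and Section 4 treats general models. Appendix A derives the theorems from four lemmas, whose proofs are in Appendix B.

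### 1.5 Notation

We write $\mu(h)=\int h\,d\mu$, and $|\Lambda|$ for the mass of a positive measure $\Lambda$. Repeated coordinate indices $a,b,c,l$ are summed. Constants $C,c_0>0$ do not depend on $n$ or on the current hypotheses. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

## 2 A directed graph framework for iterated learning

Let $\{p_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^d$, be a family of densities with respect to a measure $\lambda$. There are $N$ agents on a directed graph, with self-loops allowed. An edge $j\to i$ means that $j$ teaches $i$.

An agent without teachers is a *natural source* and keeps a fixed hypothesis. The other agents are *learners*. Let $P$ be a row-stochastic matrix such that, for a learner $i$, we have $P_{ij}>0$ exactly when $j\to i$. For a natural source $j$, set $P_{jj}=1$.

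In round $t$, each learner $i$ independently performs two steps.

- **Observation.** It receives $n_i=\alpha_in$ independent observations $X_k$, where $\alpha_i$ is a fixed positive integer. Each is drawn from a mixture of the densities $p_{\theta_j(t-1)}$. The mixing weights are prescribed, and their average over $k$ is the $i$th row of $P$. This covers both fixed quotas and a random teacher for each observation.
- **Inference.** It draws $\theta_i(t)$ from the density on $\Theta$ proportional to
$$\Big[\pi_i(\theta)\prod_{k}p_\theta(X_k)\Big]^{r_i},\qquad r_i\in(0,\infty].$$
Here $\pi_i$ is its prior. The value $r_i=1$ gives a posterior *sampler*. The value $r_i=\infty$ gives a MAP learner, with ties broken by a measurable function of the data.

Under our assumptions, $\inf_\theta p_\theta(x)>0$ for every $x$. The law of one round's data therefore dominates a nonzero measure that does not depend on the state. By Doeblin's theorem, the process converges in total variation to a unique stationary law.

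A *closed community* is a strongly connected set of learners with no edge entering from outside. The models that collapse in the theory of Wu et al. are exactly those in or downstream of a closed community.

A community of period $D$ splits into $D$ cyclic classes, which we call *cohorts*. Each cohort is taught by the preceding one. Let $v$ be the positive solution of $v^\top P=v^\top$ on the community, normalized to have mass one on each cohort. With sums taken over the community, define
$$S=\sum_i\frac{v_i^2\,(1+1/r_i)}{2\alpha_i},\qquad w_i=\frac{v_i}{\alpha_iS}.\tag{1}$$
For an exponential family in natural coordinates, we show that every member of the community has limiting stationary density
$$\mu(\theta)\ \propto\ \prod_i\pi_i(\theta)^{w_i}.\tag{2}$$

### 2.1 Examples

**Example 1 (A single chain).** For one agent with a self-loop, $w=2r/(1+r)$. A sampler converges to $\pi$. A MAP learner converges to the density proportional to $\pi^2$.

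**Example 2 (A heterogeneous chain).** On a directed cycle of samplers, $w_i\propto1/\alpha_i$ and $\sum_iw_i=1$. The limit is a geometric mean of the priors, and the learners who see the least data count the most. Sharply peaked priors dominate a geometric mean, in agreement with Navarro et al. (2018).

**Example 3 (Balanced networks).** Suppose all agents are samplers and each supplies as many observations as it receives, so that $\sum_i\alpha_iP_{ij}=\alpha_j$. Then $v\propto\alpha$, and (1) gives $w_i=1/D$. Every aperiodic balanced community therefore converges to the *product of all its priors*, whatever its shape.

**Example 4 (One edge changes the limit).** A directed cycle of $N$ identical samplers converges to $\pi$. Let one agent take an additional one percent of observations from its own output. The network remains balanced and becomes aperiodic, so the limit becomes proportional to $\pi^N$.

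## 3 Results for exponential families

### 3.1 Assumptions for the exponential family setting

**Assumption 1.** The set $\Theta$ is compact and convex, with nonempty interior and $C^\infty$ boundary. Each prior is a positive $C^\infty$ Lebesgue density on $\Theta$.

We write $u_i=\log\pi_i$, and $\nu$ for the outward unit normal on $\partial\Theta$.

**Assumption 2.** The family $p_\theta(x)=\exp(\theta\cdot x-A(\theta))$ is minimal, and $\Theta$ lies in the interior of its natural parameter space.

The priors need not be conjugate or log-concave.

### 3.2 Main results

**Theorem 1.** *Under Assumptions 1 and 2, consider a closed community in its stationary law, and let $\mu$ be given by (2). For every member $i$, every $h\in C^\infty(\Theta)$ and every $\beta<1/2$,*
$$\mathbb E\,h(\theta_i)=\mu(h)+O(n^{-\beta}).$$
*Members of one cohort differ by $O(n^{-\beta})$ w.o.p., and distinct cohorts are independent.*

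*Proof.* See Appendix A.2.

For an arbitrary graph, regard each natural source as a cohort by itself. Let $D_*$ be a common multiple of the periods of the closed communities. For an agent $i$ and a cohort $\mathcal C$, put
$$Q_{i\mathcal C}=\lim_{k\to\infty}\sum_{j\in\mathcal C}(P^{kD_*})_{ij}.$$
The limit exists because the sequence is nondecreasing. Let $\eta=\nabla A$ be the mean parameter.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\eta(\Theta)$ is convex, which is automatic for $d=1$. Let $(\vartheta_{\mathcal C})$ be independent. For a cohort of learners, give $\vartheta_{\mathcal C}$ the law (2) of its community. For a natural source, let it be the source's hypothesis. Then the stationary law of $(\eta(\theta_i))_{i\le N}$ converges weakly to the law of*
$$\Big(\sum_{\mathcal C}Q_{i\mathcal C}\,\eta(\vartheta_{\mathcal C})\Big)_{i\le N}.$$

*Proof.* See Appendix A.3.

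Suppose all natural sources hold $\theta_*$. Then an agent concentrates at $\theta_*$ exactly when it is neither in nor downstream of a closed community. This is the partition of Wu et al., and Theorem 2 gives the limiting law of every remaining agent.

## 4 Results for general parametric models

### 4.1 Assumptions for the general setting

Write $\ell_\theta=\log p_\theta$, and use subscripts $a,b,c,l$ for its derivatives in $\theta$.

**Assumption 3.** The densities are positive and $C^\infty$ in $\theta$, and distinct parameters give distinct laws. The Fisher information $g_{ab}=\mathbb E_\theta[\ell_a\ell_b]$ is positive definite on $\Theta$. For all $k,q\ge0$,
$$\int\Big(\sup_{\theta\in\Theta}\|\nabla^k\ell_\theta(x)\|\Big)^q\,\sup_{\theta\in\Theta}p_\theta(x)\,\lambda(dx)<\infty.$$

The integrability condition holds automatically on a finite alphabet. Write $g^{ab}$ for the entries of $g^{-1}$. For a closed community, define
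$$e_c=g^{ab}\,\mathbb E_\theta[\ell_{ca}\ell_b],\qquad \chi=1-\sum_i\frac{w_i}{r_i},\qquad B=\sum_iw_i\nabla u_i+\chi e.$$
For $f\in C^\infty(\Theta)$, set
$$F=g^{-1}\nabla f,\qquad Lf=\operatorname{div}F+B\cdot F.$$
Call $f$ *admissible* if $F\cdot\nu=0$ on $\partial\Theta$.

**Lemma 1.** *For any smooth vector field $B$, there is exactly one probability measure $\mu$ on $\Theta$ with $\mu(Lf)=0$ for all admissible $f$. For every smooth $h$, some admissible $f$ solves $Lf=h-\mu(h)$. If $B=\nabla U$, then $\mu$ has density proportional to $e^U$.*

*Proof.* See Appendix B.1.

### 4.2 Main results

**Theorem 3.** *Under Assumptions 1 and 3, fix a closed community and let $\mu$ be as in Lemma 1. There is $\delta_0>0$ such that the following hold for every member $i$, every smooth $h$ and every $\beta<1/2$.*

*(a) Suppose the initial hypotheses within each cohort have diameter at most $\delta_0$. Then for fixed $q$ and $n\le t\le n^q$,*
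$$\frac1t\sum_{s=1}^t\mathbb E\,h(\theta_i(s))=\mu(h)+O\big(n^{-\beta}+n/t\big).$$

*(b) Suppose that the community is a directed cycle, or that $\operatorname{diam}\Theta\le\delta_0$, or that Assumption 2 holds. Then in the stationary law, $\mathbb E\,h(\theta_i)=\mu(h)+O(n^{-\beta})$.*

*The same $\delta_0$ works for every smaller parameter set satisfying Assumption 1.*

*Proof.* See Appendix A.1.

Let $\mu_0$ be the measure that Lemma 1 assigns to the field $B=e$. It depends only on the model and on $\Theta$. For an exponential family it is uniform in the natural parameter.

**Theorem 4.** *Under Assumptions 1 and 3, suppose all members of a closed community are samplers with the same prior $\pi$. Then $\mu=\pi$ if and only if the community is a directed cycle or $\pi=\mu_0$. A single self-loop counts as a cycle.*

*Proof.* See Appendix A.4.

### 4.3 Examples

A density with $\nabla\log\pi_H=e$ is the maximum likelihood prior of Hartigan (1998). It always exists for $d=1$, and may fail to exist for $d>1$. When it exists, $\mu_0=\pi_H$ and
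$$\mu\ \propto\ \pi_H^{\chi}\prod_i\pi_i^{w_i}.$$

For the Bernoulli model with success probability $\theta$, one finds $\pi_H\propto[\theta(1-\theta)]^{-1}$. Consider $N$ samplers on a balanced aperiodic network, each with a $\mathrm{Beta}(b,b)$ prior restricted to $\Theta$. Their limit is $\mathrm{Beta}(Nb,Nb)$ restricted to $\Theta$, as the Wright–Fisher correspondence would suggest.

## A Proofs of the main results

We borrow three classical devices:

- comparison of generators through a Poisson equation (Barbour, 1990);
- one-sided test functions at a boundary (Stroock and Varadhan, 1971);
- local coordinates for the mixture connection (Amari, 1985).

Fix $\gamma\in(0,1/6)$ with $3\gamma\le1/2-\beta$, and put $\varepsilon=n^{-1/2+\gamma}$. Then $1/n\le\varepsilon^2$ and $\varepsilon\le n\varepsilon^3\le n^{-\beta}$. Throughout, $n$ is large.

By Assumption 3, the divergence $\mathcal K(\theta,\theta')=\mathrm{KL}(p_\theta\|p_{\theta'})$ is smooth on $\Theta^2$. Identifiability, compactness and positivity of $g$ give
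$$c_0|\theta-\theta'|^2\le\mathcal K(\theta,\theta')\le C|\theta-\theta'|^2.\tag{3}$$

### A.1 Proof of Theorem 3

Consider one update of learner $i$. Its teachers hold hypotheses $\theta_j$, which form a set of diameter $\sigma$, and its new hypothesis is $\theta_i'$. Let $\hat\theta_i$ minimize
$$J_i(\theta)=\sum_jP_{ij}\mathcal K(\theta_j,\theta)$$
over $\Theta$.

**Lemma 2.** *We have $|\theta_j-\hat\theta_i|\le C\sigma$ for every teacher $j$. There is a constant $\kappa\ge0$, equal to zero under Assumption 2, such that*
$$J_i(\theta)-J_i(\hat\theta_i)\ge(1-\kappa\sigma)\,\mathcal K(\hat\theta_i,\theta)\qquad\text{for all }\theta\in\Theta.\tag{4}$$
*If $\kappa\sigma\le1/2$, then $|\theta_i'-\hat\theta_i|\le C\varepsilon$ w.o.p.*

**Lemma 3.** *There is $\delta_0>0$, with $\delta_0=\infty$ if $\kappa=0$, with the following property. If every cohort starts with diameter at most $\delta_0$, then for fixed $q$, w.o.p. every cohort has diameter $O(\varepsilon)$ at all times $C\log n\le t\le n^q$. The value of $\delta_0$ depends only on $P$ and on bounds for $\mathcal K$.*

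For a base point $\theta_0\in\Theta$, introduce the coordinates
$$\varphi(\theta)=g(\theta_0)^{-1}\,\mathbb E_\theta[\nabla\ell_{\theta_0}(X)].$$
Differentiating under the integral gives, with $\delta=\theta-\theta_0$,
$$\varphi(\theta)=\delta+\tfrac12\Gamma(\theta_0)[\delta,\delta]+O(|\delta|^3),\qquad \Gamma^c_{ab}=g^{cl}\,\mathbb E[(\ell_{ab}+\ell_a\ell_b)\ell_l].\tag{5}$$
The next lemma is the second-order version of the averaging recursion of Wu et al.

**Lemma 4.** *Suppose all teachers of $i$ lie within $O(\varepsilon)$ of $\theta_0$. Put $U_i=\varphi(\theta_i')-\sum_jP_{ij}\varphi(\theta_j)$. There is a finite positive measure $\Lambda_i$ on $\partial\Theta$, supported within $O(\varepsilon)$ of $\theta_0$, such that*
$$\mathbb EU_i=\frac{g^{-1}}{n_i}\Big(\nabla u_i-\frac e{r_i}-\int\nu\,d\Lambda_i\Big)+\mathrm{err},\qquad \mathbb E[U_iU_i^\top]=\frac{1+1/r_i}{n_i}\,g^{-1}+\mathrm{err}.$$
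*Here $g$, $e$ and $\nabla u_i$ are evaluated at $\theta_0$, and $\mathrm{err}=O(\varepsilon^3+\varepsilon|\Lambda_i|/n)$.*

The proofs of Lemmas 2–4 are in Appendices B.2–B.4.

**Step 1: a test function for a cohort.** For smooth $f$ and a cohort $\mathcal C$, put $\bar\theta=\sum_{j\in\mathcal C}v_j\theta_j\in\Theta$ and
$$\Phi_{\mathcal C}=f(\bar\theta)+\frac12\sum_{j\in\mathcal C}v_j\,\nabla f(\bar\theta)\cdot\Gamma(\bar\theta)[\theta_j-\bar\theta,\theta_j-\bar\theta].$$
This is a bounded function of the state, and it involves no base point.

Suppose the cohort lies within $O(\varepsilon)$ of $\theta_0$. Put $\delta_j=\theta_j-\theta_0$, $\bar\delta=\bar\theta-\theta_0$ and $\bar\varphi=\sum_{j\in\mathcal C}v_j\varphi(\theta_j)$. We have the identity
$$\sum_jv_j\Gamma[\delta_j-\bar\delta,\delta_j-\bar\delta]=\sum_jv_j\Gamma[\delta_j,\delta_j]-\Gamma[\bar\delta,\bar\delta].$$
Together with (5) and Taylor's formula, it gives
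$$\Phi_{\mathcal C}=f+\nabla f\cdot\bar\varphi+\tfrac12H[\bar\varphi,\bar\varphi]+O(\varepsilon^3),\qquad H_{ab}=\partial_{ab}f-\Gamma^c_{ab}\,\partial_cf,\tag{6}$$
with all coefficients evaluated at $\theta_0$.

We also have
$$\partial_ag_{bl}=\mathbb E[(\ell_{ab}+\ell_a\ell_b)\ell_l]+\mathbb E[\ell_{al}\ell_b],\qquad \operatorname{div}F=g^{ab}\partial_{ab}f-g^{ab}(\partial_ag_{bl})F^l.$$
Substituting the first identity in the second yields
$$g^{ab}H_{ab}=\operatorname{div}F+e\cdot F.\tag{7}$$

**Step 2: the drift in one round.** Let $\mathcal C'$ be the cohort taught by $\mathcal C$, and use primes for the next round. By Lemma 2, the new hypotheses of $\mathcal C'$ lie within $O(\varepsilon)$ of $\theta_0$ w.o.p. So (6) applies to them with the same base point. Since $v^\top P=v^\top$,
$$\bar\varphi'=\bar\varphi+\sum_{i\in\mathcal C'}v_iU_i.$$

Given the current state, the $U_i$ are independent. Each mean $\mathbb EU_i$ is both $O(\varepsilon)$ and $O(\varepsilon^2+|\Lambda_i|/n)$. Hence the cross terms $H[\bar\varphi,\mathbb EU_i]$ and $H[\mathbb EU_i,\mathbb EU_k]$ have the size of the error in Lemma 4. That lemma, with (6) and (7), now gives
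$$n\,\mathbb E[\Phi'_{\mathcal C'}-\Phi_{\mathcal C}\mid\text{state}]=\sum_{i\in\mathcal C'}\Big(L_if(\theta_0)-\frac{v_i}{\alpha_i}\int F\cdot\nu\,d\Lambda_i+O(\varepsilon|\Lambda_i|)\Big)+O(n\varepsilon^3),\tag{8}$$
where
$$L_if=\frac{v_i}{\alpha_i}\Big(\nabla u_i-\frac e{r_i}\Big)\cdot F+\frac{v_i^2(1+1/r_i)}{2\alpha_i}\,(\operatorname{div}F+e\cdot F).$$
In the boundary integral we replaced $F(\theta_0)$ by $F$, at a cost of $O(\varepsilon|\Lambda_i|)$. The constants in (8) depend on $f$ only through $\|f\|_{C^3}$. By (1), summing over the whole community gives $\sum_iL_i=SL$.

**Step 3: comparison with $\mu$.** Let the current state be random, and assume:

1. w.o.p. every cohort has diameter $O(\varepsilon)$;
2. the laws of the current and next states are within total variation distance $\tau$.

We claim that
$$\mathbb E\,h(\theta_i)=\mu(h)+O(n\varepsilon^3+n\tau).\tag{9}$$

For an edge $j\to i$, Lemma 2 gives $|\theta_i'-\theta_j|=O(\varepsilon)$ w.o.p. By condition 2 and strong connectivity, every Lipschitz function $\psi$ then satisfies
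$$\mathbb E\psi(\theta_i)=\mathbb E\psi(\theta_j)+O(\varepsilon+\tau)\qquad\text{for all members }i,j.\tag{10}$$

Take an admissible $f$ with $Lf=h-\mu(h)$. Take also a smooth $f_0$ with $\nabla f_0=\nu$ on $\partial\Theta$. Apply (8) to the functions $\pm f+M\varepsilon f_0$, using the hypothesis of a fixed member of $\mathcal C$ as the base point.

For these functions, $F\cdot\nu=M\varepsilon\,\nu^\top g^{-1}\nu\ge c_0M\varepsilon$ on the boundary. Their $C^3$ norms are bounded independently of $M$ once $M\varepsilon\le1$. For a large fixed $M$, the two terms of (8) that involve $\Lambda_i$ therefore have a nonpositive sum.

Drop these terms, take expectations, and sum over the cohorts. The left side is $O(n\tau)$ by condition 2. Using (10), we obtain
$$\pm S\,\mathbb E\,Lf(\theta_i)\ge-O(n\varepsilon^3+n\tau),$$
which proves (9).

**Step 4: conclusion.** In each case of part (b), every state satisfies the hypothesis of Lemma 3. For a cycle this holds because the cohorts are singletons. Running the stationary process for $\lceil C\log n\rceil$ rounds shows that it satisfies condition 1. Condition 2 holds with $\tau=0$.

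For part (a), take the state at an independent uniform time between $\lceil C\log n\rceil$ and $t$. Lemma 3 gives condition 1, and condition 2 holds with $\tau=O(1/t)$. The omitted early rounds change the average by $O((\log n)/t)$.

Finally, bounds for $\mathcal K$ remain valid on subsets of $\Theta$, so the same $\delta_0$ works there. ∎

### A.2 Proof of Theorem 1

Enclose $\Theta$ in a polytope whose vertices $\theta^{(k)}$ lie in the interior of the natural parameter space. Then $\sup_\theta p_\theta(x)\le C\sum_ke^{\theta^{(k)}\cdot x}$. The right side has all polynomial moments, so Assumption 3 holds.

The derivatives $\ell_{ab}$ are not random, so $e=0$ and $B=\nabla\sum_iw_iu_i$. Lemma 1 and Theorem 3(b) give the first assertion. Lemma 3 gives agreement within each cohort.

For independence, start from a deterministic state. Distinct cohorts are taught by distinct cohorts and use independent randomness. By induction, they are independent at every time. This property passes to the limit in total variation. The argument applies equally to cohorts of different communities. ∎

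### A.3 Proof of Theorem 2

Up to a constant, $J_i(\theta)=A(\theta)-\theta\cdot\sum_jP_{ij}\eta(\theta_j)$. Since $\eta(\Theta)$ is convex, the minimizer satisfies $\eta(\hat\theta_i)=\sum_jP_{ij}\eta(\theta_j)$.

Write $\boldsymbol\eta(t)=(\eta(\theta_i(t)))_i$. Lemma 2 with $\kappa=0$ gives, for fixed $k$ and w.o.p.,
$$\boldsymbol\eta(kD_*)=P^{kD_*}\boldsymbol\eta(0)+O(k\varepsilon).$$

Start in the stationary law, so that the left side is also stationary. By Theorem 1 and its proof, the hypotheses of the cohorts at time $0$ converge jointly to $(\vartheta_{\mathcal C})$. Agents outside all cohorts are transient states of $P$, so their columns in $P^{kD_*}$ tend to zero as $k\to\infty$. Since $\eta$ is bounded on $\Theta$, letting $n\to\infty$ and then $k\to\infty$ proves the claim. ∎

### A.4 Proof of Theorem 4

Put $u=\log\pi$ and
$$W=\sum_iw_i=\frac{\sum_iv_i/\alpha_i}{\sum_iv_i^2/\alpha_i}.$$
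Since $0<v_i\le1$, we have $W\ge1$. Equality holds exactly when every cohort is a singleton, that is, when the community is a directed cycle.

Here $B=\nabla u+(W-1)(\nabla u-e)$. For admissible $f$, the divergence theorem gives $\pi(\operatorname{div}F+\nabla u\cdot F)=0$. Using this twice,
$$\pi(Lf)=(W-1)\,\pi\big((\nabla u-e)\cdot F\big)=-(W-1)\,\pi(\operatorname{div}F+e\cdot F).$$
By the uniqueness in Lemma 1, the left side vanishes for all admissible $f$ exactly when $\pi=\mu$. The right side does so exactly when $W=1$ or $\pi=\mu_0$. ∎

## B Technical lemmas

### B.1 Proof of Lemma 1

We use two standard facts about a uniformly elliptic operator $L$ with smooth coefficients and no zeroth-order term on a smooth bounded domain (Gilbarg and Trudinger, 2001, Sections 3.2 and 6.7).

- **Hopf's principle.** If $f$ is admissible and $Lf\ge0$, then $f$ is constant.
- **Fredholm alternative with regularity.** On admissible functions, the range of $L$ in $C^\infty(\Theta)$ has codimension equal to the dimension of its kernel.

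By the first fact, the kernel consists of the constants, and the range contains no strictly positive function. By the second, every smooth $h$ can be written as $Lf+m(h)$ with $f$ admissible and a unique constant $m(h)$.

The functional $m$ is linear and $m(1)=1$. It is also positive, since $h\ge0$ and $m(h)<0$ would give $Lf>0$. Thus $m$ is integration against a probability measure $\mu$, and $\mu$ vanishes on the range of $L$. Any other such probability measure agrees with $m$ on all smooth functions, so it equals $\mu$.

If $B=\nabla U$, then $e^ULf=\operatorname{div}(e^UF)$, which integrates to zero for admissible $f$. ∎

### B.2 Proof of Lemma 2

Drop the index $i$, and write $m=n_i$.

**The projection.** For any teacher $j$, we have $J(\hat\theta)\le J(\theta_j)\le C\sigma^2$. So (3) gives $|\theta_j-\hat\theta|\le C\sigma$.

Consider the function $J(\theta)-\mathcal K(\hat\theta,\theta)$. Its Hessian is
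$$\sum_jP_{ij}\big[\nabla_\theta^2\mathcal K(\theta_j,\theta)-\nabla_\theta^2\mathcal K(\hat\theta,\theta)\big].$$
This has norm at most $C\sigma$. Under Assumption 2 it vanishes, because both terms equal $\nabla^2A(\theta)$.

The gradient of the function at $\hat\theta$ is $\nabla J(\hat\theta)$. Optimality on the convex set $\Theta$ gives $\nabla J(\hat\theta)\cdot(\theta-\hat\theta)\ge0$. Taylor's formula and (3) now prove (4). For $\kappa=0$, this is the usual Pythagorean inequality for information projections (see Csiszár and Matúš, 2003).

**The sampling error.** Put
$$R(\theta)=\frac1m\sum_k\big(\ell_\theta(X_k)-\mathbb E\ell_\theta(X_k)\big),\qquad \mathcal E=\{\|R\|_{C^3(\Theta)}\le\varepsilon\}.$$
Let $q>\max(d,2)$. The Marcinkiewicz–Zygmund inequality bounds the $q$th moment of each derivative of $R$ by $C_qm^{-q/2}$, uniformly in $\theta$. Integrating over $\Theta$ and using the Sobolev embedding $W^{4,q}\subset C^3$ gives $\mathbb E\|R\|_{C^3}^q\le C_qm^{-q/2}$. By Markov's inequality, $\mathcal E$ holds w.o.p.

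Let $\Psi=-J+R+u/m$. The learner maximizes $\Psi$ if $r=\infty$. Otherwise it samples from the density $q_X\propto e^{rm\Psi}$.

On $\mathcal E$, the function $R+u/m$ is $2\varepsilon$-Lipschitz. If $\kappa\sigma\le1/2$, then (3) and (4) give
$$\Psi(\theta)-\Psi(\hat\theta)\le-\tfrac{c_0}2|\theta-\hat\theta|^2+2\varepsilon|\theta-\hat\theta|\le-\varepsilon^2\qquad\text{for }|\theta-\hat\theta|\ge C_1\varepsilon,$$
where $C_1$ depends only on $c_0$. This settles the case $r=\infty$.

For $r<\infty$, we have $\Psi\ge\Psi(\hat\theta)-C/m$ on the part of $\Theta$ within distance $1/m$ of $\hat\theta$. By convexity, that part has volume at least a constant times $m^{-d}$. Therefore, on $\mathcal E$,
$$q_X(\theta)\le Cm^de^{-rm\varepsilon^2}\qquad\text{for }|\theta-\hat\theta|\ge C_1\varepsilon.\tag{11}$$
This bound is negligible. ∎

### B.3 Proof of Lemma 3

Follow a sequence of cohorts $\mathcal C_0,\mathcal C_1,\dots$, each teaching the next. Let $\sigma_t$ be the diameter of $\{\theta_i(t):i\in\mathcal C_t\}$, and put $\rho=\sigma_0+\varepsilon$.

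By irreducibility, there is $b$ such that every member of $\mathcal C_t$ is joined to every member of $\mathcal C_{t+b}$ by a walk of length $b$. Let $T=kb$, with $k$ to be chosen. Constants written $C_T$ may depend on $T$, and those written $C$ do not.

**A crude bound.** Apply Lemma 2 successively for $t\le T$. W.o.p., $|\theta_i(t)-\hat\theta_i(t)|\le C\varepsilon$ for all $i\in\mathcal C_t$, and all these points, together with the initial ones, lie in a set of diameter $C_T\rho$. The induction requires $\kappa C_T\rho\le1/2$, which holds for small $\delta_0$.

**A Lyapunov function.** For $x$ among these points, define
$$V_t(x)=\sum_{i\in\mathcal C_t}v_i\,\mathcal K(\theta_i(t),x),\qquad Y_t=\sum_{i\in\mathcal C_t}v_i\,J_{i,t}(\hat\theta_i(t)),$$
where $J_{i,t}$ is the objective of learner $i$ in round $t$. Since $v^\top P=v^\top$, we have $V_{t-1}(x)=\sum_{i\in\mathcal C_t}v_iJ_{i,t}(x)$.

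Apply (4) to each term. Then replace $\mathcal K(\hat\theta_i(t),x)$ by $\mathcal K(\theta_i(t),x)$. The replacement costs at most $C_T\varepsilon\rho$, because $|\nabla_y\mathcal K(y,x)|\le C|y-x|$. We obtain
$$V_t(x)+Y_t\le V_{t-1}(x)+C_T\zeta,\qquad \zeta=\varepsilon\rho+\kappa\rho^3.\tag{12}$$

**Contraction.** Take $x$ to be an initial hypothesis and sum (12). This gives $\sum_{t\le T}Y_t\le C\sigma_0^2+C_T\zeta$. So in one of the $k$ consecutive blocks of $b$ rounds, the sum of $Y_t$ is at most $C\sigma_0^2/k+C_T\zeta$. Let $t_1$ be the last round of that block.

For every edge $j\to i$ with $i\in\mathcal C_t$, (3) gives
$$|\theta_i(t)-\theta_j(t-1)|^2\le C(Y_t+\varepsilon^2).$$
Any two members of $\mathcal C_{t_1}$ have a common ancestor $b$ rounds earlier. Hence $\sigma_{t_1}^2\le C\sigma_0^2/k+C_T\zeta$.

Now apply (12) between times $t_1$ and $T$, with $x$ a hypothesis of $\mathcal C_{t_1}$ at time $t_1$. This gives
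$$\sigma_T^2\le CV_T(x)\le C\sigma_0^2/k+C_T(\varepsilon\rho+\kappa\rho^3).$$
Choose $k$ so that $C/k\le1/16$. Then choose $\delta_0$ so that $C_T\kappa\rho\le1/32$ for large $n$. No restriction on $\delta_0$ is needed if $\kappa=0$. Using $\rho^2\le2\sigma_0^2+2\varepsilon^2$ and $C_T\varepsilon\rho\le\sigma_0^2/16+C_T'\varepsilon^2$, we conclude that w.o.p.
$$\sigma_T\le\sigma_0/2+O(\varepsilon),\qquad \max_{t\le T}\sigma_t=O(\sigma_0+\varepsilon).$$

In particular $\sigma_T\le\delta_0$, so the estimate can be iterated. After $O(\log n)$ iterations the diameter is $O(\varepsilon)$. A union bound covers all rounds up to $n^q$ and all starting cohorts. ∎

### B.4 Proof of Lemma 4

Keep the notation of Appendix B.2. Write $\varphi=\varphi(\theta')$ and $z=\sum_jP_{ij}\varphi(\theta_j)$. Let $s=\nabla(-J+R)$ be the average score, and let $\langle\cdot\rangle$ denote expectation over $\theta'$ given the data.

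We work on $\mathcal E$. Its complement contributes negligibly to the moments in the statement, because $\varphi$ is bounded.

**Integration by parts.** There is a positive measure $\Lambda_X$ on $\partial\Theta$ such that, for every smooth scalar function $\psi$,
$$m\langle\psi s\rangle=-\langle\psi\nabla u+r^{-1}\nabla\psi\rangle+\int\psi\,\nu\,d\Lambda_X.\tag{13}$$
For $r<\infty$, this is the divergence theorem applied to $\psi q_X$, with $\Lambda_X$ equal to $q_X/r$ times surface measure. For $r=\infty$, optimality gives $ms+\nabla u=\omega\nu$ at $\theta'$, where $\omega\ge0$ and $\omega=0$ at interior points. Then $\Lambda_X$ is a point mass of size $\omega$ at $\theta'$.

By Lemma 2 and (11), we may restrict both $\theta'$ and $\Lambda_X$ to an $O(\varepsilon)$ neighborhood of $\theta_0$, at negligible cost. Set $\Lambda=\mathbb E[1_{\mathcal E}\Lambda_X]$. This measure is finite, since $\nabla\Psi$ is bounded on $\mathcal E$.

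**Expansion of the score.** The score at $\theta$ has mean zero under $p_\theta$, so
$$s_c(\theta)=\sum_jP_{ij}\int\partial_c\ell_\theta\,(p_{\theta_j}-p_\theta)\,d\lambda+\partial_cR(\theta).$$
Put $G_{cab}=\mathbb E_{\theta_0}[\ell_{ca}\ell_b]$ and $\xi=\nabla R(\theta_0)$. Expand $\partial_c\ell_\theta$ and $\partial_cR(\theta)$ about $\theta_0$, and use (5) in the second-order terms. This gives
$$s_c(\theta')=[g(z-\varphi)]_c+\xi_c+\varphi^a\big(G_{cab}(z-\varphi)^b+\partial_{ca}R(\theta_0)\big)+O(\varepsilon^3).$$
Define
$$y=z+g^{-1}\xi,\qquad \Delta=\varphi-y,\qquad Z_{ca}=\partial_{ca}R(\theta_0)-G_{cab}(g^{-1}\xi)^b.$$
All three are $O(\varepsilon)$, and the expansion becomes
$$s_c(\theta')=-(g\Delta)_c+\varphi^a\big(Z_{ca}-G_{cab}\Delta^b\big)+O(\varepsilon^3).\tag{14}$$

**Moments of the data.** The variables $\xi$ and $Z$ are averages of independent centered terms. Under $p_{\theta_0}$, the score has covariance $g$ and is uncorrelated with $\ell_{ca}-G_{cab}g^{bl}\ell_l$. Under the law of any $X_k$, these covariances change by $O(\varepsilon)$. Therefore
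$$\mathbb E[\xi\xi^\top]=g/m+O(\varepsilon/n),\qquad \mathbb E[Z\otimes\xi]=O(\varepsilon/n).\tag{15}$$
By the moment bounds on $R$, restricting to $\mathcal E$ changes these moments and the means negligibly.

**Moments of the update.** By (14), $s=-g\Delta+O(\varepsilon^2)$. Apply (13) with $\psi=1$, and then with $\psi=\varphi^a$. Since the Jacobian of $\varphi$ is $I+O(\varepsilon)$, we get
$$\langle\Delta\rangle=O\Big(\varepsilon^2+\frac{|\Lambda_X|}n\Big),\qquad \langle\varphi\Delta^\top\rangle=\frac{g^{-1}}{rm}+O\Big(\varepsilon^3+\frac{\varepsilon|\Lambda_X|}n\Big).\tag{16}$$

By the first estimate, the product of $\Delta$ with any $O(\varepsilon)$ function of the data has expectation $\mathrm{err}$. This applies to $y$, $\xi$ and $Z$. Together with (15), it gives
$$\mathbb E[\varphi^aZ_{ca}]=\mathbb E[y^aZ_{ca}]+\mathrm{err}=\mathrm{err}.$$

Take expectations in (14). Use the second estimate of (16) and the identity $G_{cab}g^{ab}=e_c$. Comparing the result with (13) for $\psi=1$ gives
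$$-g\,\mathbb E\Delta-\frac e{rm}=\frac1m\Big(-\nabla u(\theta_0)+\int\nu\,d\Lambda\Big)+\mathrm{err}.$$
Since $U=g^{-1}\xi+\Delta$ and $\xi$ is centered, this is the formula for $\mathbb EU$.

Finally, $\mathbb E[\xi\Delta^\top]=\mathrm{err}$, and
$$\mathbb E[\Delta\Delta^\top]=\mathbb E[\varphi\Delta^\top]-\mathbb E[y\Delta^\top]=\frac{g^{-1}}{rm}+\mathrm{err}.$$
Combining these with (15) gives the formula for $\mathbb E[UU^\top]$. ∎
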